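# The moments of order $0<\theta\le1$ of the number of random 2-SAT solutions are replica symmetric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be the number of satisfying assignments of a random 2-CNF with $n$ variables and about $dn/2$ clauses. For every $d>0$, on either side of the satisfiability threshold $d=2$, and every $0<\theta\le1$, we show that $n^{-1}\log\mathbb E[Z^\theta]$ converges to the minimum of an explicit replica symmetric functional. For $d<2$ the slope and curvature of the limit at $\theta=0$ are the normalised mean and variance in the log-normal limit theorem of Chatterjee et al. In this range we obtain the exponential order of the upper tail of $Z$, from its typical value to beyond its expectation. We also show that their variance formula, an integral over a family of bivariate fixed points, reduces to a closed expression in the ordinary Belief Propagation fixed point.

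*MSC: 05C80, 60C05, 60F10, 68Q87*

## 1. Introduction

### 1.1. Background and motivation

Counting the solutions of a random constraint satisfaction problem can mean several things. One may ask for the expected number, for the typical number, or for the fluctuations. In random 2-SAT all three answers are known, and they come from three separate calculations.

Let $\Phi=\Phi_{n,m}$ consist of $m\sim dn/2$ independent clauses, each uniform among the $4\binom n2$ clauses on two distinct variables. Let $Z(\Phi)$ be its number of satisfying assignments. The satisfiability threshold is $d=2$ [7, 13]. The first calculation is elementary:
$$\frac1n\log\mathbb E[Z(\Phi)]\to\log2+\frac d2\log\frac34.\tag{1.1}$$
The second is due to Achlioptas et al. [3], who confirmed a prediction of Monasson and Zecchina [16]. They identified a function $\phi$ such that for $d<2$,
$$\frac1n\log Z(\Phi)\to\phi(d)\quad\text{in probability}.\tag{1.2}$$
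The third is due to Chatterjee, Coja-Oghlan, Müller, Riddlesden, Rolvien, Zakharov and Zhu [6]. For $d<2$ they proved that $\log Z(\Phi)$, centred and divided by $\sqrt m$, tends to a Gaussian with variance
$$\eta(d)^2=\int_0^1b_d(t)\,\mathrm dt-b_d(0)>0.\tag{1.3}$$
Here $b_d(t)$, written $\mathcal B^\otimes_{d,t}(\rho_{d,t})$ in [6], describes two formulas that share a $t$-fraction of their clauses. Evaluating it requires a distributional fixed point on $\mathbb R^2$ for each $t$.

Figure 1 of [6] plots the three quantities together. If $Z(\Phi)$ were exactly log-normal, they would be linked: $n^{-1}\log\mathbb E[Z(\Phi)^\theta]$ would approach the parabola $\theta\phi(d)+\theta^2d\eta(d)^2/4$, with value (1.1) at $\theta=1$. The central limit theorem implies no such link, because it only concerns exponents $\theta$ of order $n^{-1/2}$. For fixed $\theta$ the moment depends on exponentially rare formulas. This suggests the following question.

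*Does a single formula produce all three curves, and does the variance really require two correlated instances?*

We show that there is such a formula, and that one instance suffices. The formula also remains valid above the satisfiability threshold.

### 1.2. The main results

Let $\mathcal P$ be the compact space of probability measures on $[0,1]$ that are invariant under $x\mapsto1-x$. Given $\lambda>0$ and $\pi\in\mathcal P$, let $\mu_i,\mu_i'$ have law $\pi$ and let $d_+,d_-$ have law $\mathrm{Po}(\lambda/2)$, all independent. Set
$$V_+=\prod_{i=1}^{d_+}\mu_i,\qquad V_-=\prod_{i=1}^{d_-}\mu_i',\qquad V=V_++V_-,\qquad C=1-\mu_1\mu_2,$$
and define
$$\mathcal F_\theta(\lambda,\pi)=\log\mathbb E[V^\theta]+\frac\lambda2\bigl(1-\mathbb E[C^\theta]\bigr),\qquad h_d(\lambda)=\frac12\Bigl(\lambda-d-d\log\frac\lambda d\Bigr).$$

**Theorem 1.1.** *For all $d>0$ and $0<\theta\le1$,*
$$\lim_{n\to\infty}\frac1n\log\mathbb E[Z(\Phi)^\theta]=\Lambda_d(\theta):=\min_{\lambda>0,\ \pi\in\mathcal P}\bigl\{\mathcal F_\theta(\lambda,\pi)+h_d(\lambda)\bigr\}.$$
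*For $\theta<1$ some minimiser satisfies $d\le\lambda\le4d/3$ and*
$$\int f\,\mathrm d\pi=\frac{\mathbb E[V^\theta f(V_+/V)]}{\mathbb E[V^\theta]}\qquad\text{for all bounded measurable }f.\tag{1.4}$$

The event $V=0$ contributes nothing to (1.4). The formula is *replica symmetric* in the sense of physics: it involves one distribution of marginals, and no hierarchy of distributions.

For $d<2$ let $\pi_d$ be the Belief Propagation fixed point of [3]. It solves (1.4) with $\theta=0$ and $\lambda=d$, and $\phi(d)=\mathbb E[\log V]-\frac d2\mathbb E[\log C]$ at $(\lambda,\pi)=(d,\pi_d)$.

**Theorem 1.2.** *Let $0<d<2$. With $V,C$ taken at $(\lambda,\pi)=(d,\pi_d)$,*
$$\eta(d)^2=\frac2d\operatorname{Var}(\log V)-\mathbb E[\log^2C]-\mathbb E[\log C]^2.\tag{1.5}$$
*Furthermore, as $\theta\downarrow0$,*
$$\Lambda_d(\theta)=\theta\phi(d)+\frac d4\eta(d)^2\theta^2+o(\theta^2).\tag{1.6}$$

Thus the three curves are the slope of $\Lambda_d$ at zero, its curvature at zero (up to the factor $d/2$), and its value at one.

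**Corollary 1.3.** *For every $d>0$ the function $\Lambda_d$ is convex and continuously differentiable on $(0,1)$. If $\Lambda_d'(0+)<x<\Lambda_d'(1-)$, then*
$$\lim_{n\to\infty}\frac1n\log\mathbb P[Z(\Phi)\ge\mathrm e^{nx}]=-I_d(x),\qquad I_d(x)=\sup_{0<\theta<1}\{\theta x-\Lambda_d(\theta)\}.$$
*For $d<2$ this range of $x$ starts at $\phi(d)$ and contains the value (1.1), and $I_d(\phi(d)+\varepsilon)\sim\varepsilon^2/(d\eta(d)^2)$ as $\varepsilon\downarrow0$.*

In particular, for $d<2$ we obtain the exponential order of the probability that a random 2-CNF has at least its expected number of solutions.

## 2. Proof strategy

From now on $0<\theta<1$, unless stated otherwise.

### 2.1. The tilted formula

The moment $\mathbb E[Z^\theta]$ is governed by the *tilted* distribution, which reweights each formula by $Z^\theta$. The proofs in [3, 6] rest on Gibbs uniqueness for a Galton–Watson tree with independent signs. The tilt makes the signs dependent, and the local structure of the tilted formula is not known in advance. Moreover, for large $d$ many variables may be frozen, meaning that they take the same value in all solutions.

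We therefore work with the change in $\mathbb E[Z^\theta]$ caused by inserting a few random constraints. After a small perturbation these changes become multiplicative. This allows a contraction argument on trees before any decorrelation has been established.

### 2.2. The upper bound

Let $\Phi^\lambda$ contain each of the $4\binom n2$ clauses an independent $\mathrm{Po}(\lambda/(4n))$ number of times, and put
$$F_n(\lambda)=n^{-1}\log\mathbb E[Z(\Phi^\lambda)^\theta].$$
The interpolation method gives one half of the formula.

**Proposition 2.1.** *For all $\lambda>0$ and $\pi\in\mathcal P$ we have $\limsup_nF_n(\lambda)\le\mathcal F_\theta(\lambda,\pi)$.*

### 2.3. Cavity functionals

Let $\mathcal X_k$ be the set of functions $\{\pm1\}^k\to[0,\infty)$, and let $\mathcal X=\bigcup_{k\ge0}\mathcal X_k$. We write $X\otimes Y$ for the product of two functions on disjoint sets of arguments. Let $\mathrm{OR}\in\mathcal X_2$ be the indicator that some argument equals $1$.

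For the lower bound we add unit clauses at a small rate $\alpha>0$. The constraints on a new variable are then described by a *star*. This is the random pair
$$\psi_+(y,y')=\mathbf 1\{u_+=0\}\prod_{i=1}^{d_+}\mathbf 1\{y_i=1\},\qquad\psi_-(y,y')=\mathbf 1\{u_-=0\}\prod_{j=1}^{d_-}\mathbf 1\{y'_j=1\}$$
of functions in $\mathcal X_{d_++d_-}$, where $d_\pm\sim\mathrm{Po}(\lambda/2)$ and $u_\pm\sim\mathrm{Po}(\alpha)$ are independent. The function $\psi_\pm$ indicates that the neighbouring literals and the unit clauses permit the value $\pm1$. Put $\psi=\psi_++\psi_-$. For $X\in\mathcal X_k$ and $k$ independent stars let
$$X^\star=\sum_{\sigma\in\{\pm1\}^k}X(\sigma)\,\psi^1_{\sigma_1}\otimes\cdots\otimes\psi^k_{\sigma_k}.$$

A *$(\lambda,\alpha)$-cavity functional* is a map $N:\mathcal X\to[0,\infty)$ with the following properties.

- **CF1.** For every $k$ there is a random probability measure $\nu_k$ on $\{\pm1\}^k$ such that $N(X)=\mathbb E[(\int X\,\mathrm d\nu_k)^\theta]$ on $\mathcal X_k$. The law of $\nu_k$ is invariant under permutations and sign changes of the coordinates.
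- **CF2.** $N(X\otimes Y)=N(X)N(Y)$ for all $X,Y\in\mathcal X$.
- **CF3.** With $\zeta=\mathbb E[N(\psi)]$, we have $\mathbb E[N(X^\star)]=\zeta^kN(X)$ for all $X\in\mathcal X_k$.

The empty star shows that $\zeta\ge\mathrm e^{-\lambda-2\alpha}$. The Aizenman–Sims–Starr scheme produces a cavity functional along with a lower bound.

**Proposition 2.2.** *For all $\lambda,\alpha>0$ there is a $(\lambda,\alpha)$-cavity functional such that*
$$\liminf_nF_n(\lambda)\ge\log\zeta+\frac\lambda2\bigl(1-N(\mathrm{OR})\bigr).$$

### 2.4. A Hellinger inequality

We need to show that the $\nu_k$ can be taken to be product measures. For $X,Y\in\mathcal X_k$ define
$$H(X,Y)=\sqrt{N(X)N(Y)}-N(\sqrt{XY}).$$
Two applications of Cauchy–Schwarz give $H\ge0$. The quantity $H$ measures how far $X/Y$ is from being constant, both under $\nu_k$ and as $\nu_k$ varies. The next inequality is the main step of the proof.

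**Proposition 2.3.** *If $N$ satisfies CF1, then for all $X,Y\in\mathcal X_k$,*
$$H(X,X+Y)+H(Y,X+Y)\le H(X,Y).$$

The two terms on the left correspond to the two signs with which a variable can occur in its parent clause. On a tree, the inequality bounds the growth of $H$ by the rate at which unit clauses propagate through the variables that are not yet frozen. For $\alpha>0$ this rate turns out to be less than one, whatever the value of $\lambda$.

**Proposition 2.4.** *Let $\lambda,\alpha>0$. For every $(\lambda,\alpha)$-cavity functional there is $\pi\in\mathcal P$ such that*
$$N(X)=\mathbb E\Bigl[\Bigl(\sum_\sigma X(\sigma)\prod_{i=1}^k\mu_i(\sigma_i)\Bigr)^\theta\Bigr]\qquad(k\geq0,\ X\in\mathcal X_k).\tag{2.1}$$
*Here the $\mu_i$ are independent with law $\pi$, and $\mu_i(1)=\mu_i$, $\mu_i(-1)=1-\mu_i$.*

**Corollary 2.5.** *For every $\lambda>0$ we have $F_n(\lambda)\to F(\lambda):=\min_{\pi\in\mathcal P}\mathcal F_\theta(\lambda,\pi)$. Some minimiser satisfies (1.4).*

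Theorem 1.1 follows by fixing the number of clauses.

### 2.5. Back to the variance

For $d<2$ let $\Sigma(d)$ denote the right side of (1.5). Expanding the variational formula gives the following.

**Proposition 2.6.** *For $0<d<2$ we have $\Lambda_d(\theta)=\theta\phi(d)+\frac d4\Sigma(d)\theta^2+o(\theta^2)$ as $\theta\downarrow0$.*

This does not identify $\Sigma(d)$ with $\eta(d)^2$, because the limits in $n$ and $\theta$ are taken in a different order in the central limit theorem. We prove the identity directly, by an orthogonal expansion over finite tree formulas.

**Proposition 2.7.** *For $0<d<2$ there are numbers $c_k\ge0$ such that, at $(\lambda,\pi)=(d,\pi_d)$,*
$$\operatorname{Var}(\log V)=\sum_{k\ge1}(k+1)c_k,\qquad\frac d2\,b_d(t)=\sum_{k\ge1}kc_kt^{k-1}\quad(0\le t\le1).$$

The number $c_k$ is the contribution of the trees with $k$ clauses. The integral in (1.3) can be evaluated because each such tree has $k+1$ variables.

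## 3. Discussion

Earlier work on counting solutions of random 2-SAT concerns typical formulas. Abbe and Montanari [2] proved convergence of $n^{-1}\log Z$ for almost all $d<2$, the limit was found in [3], and the fluctuations in [6]. The correlated instances of [6] have since been applied to the Ising model by Coja-Oghlan, Kaaser, Rolvien, Zakharov and Zampetakis [8]. The scaling window around $d=2$ is studied in [5, 23]. For large $k$, He, Li and Yang [14] determined the typical number of $k$-SAT solutions up to the condensation threshold. A recent preprint [17] proves the Mézard–Parisi formula for the typical free energy of a class of diluted models, as an infimum over hierarchies of every depth. To our knowledge, the growth rate of $\mathbb E[Z^\theta]$ for $0<\theta<1$ has not been determined in the literature on random 2-SAT.

In physics, moments of non-integer order belong to the replica method at finite replica number. Rivoire [21] developed a cavity method for such large deviations. Parisi and Rizzo [20] expanded the corresponding functional for spin glasses on regular graphs. They predicted that the variance of the free energy is a site term minus an edge term, and (1.5) is a rigorous identity of this kind. Both papers are heuristic. The closest rigorous precedent that we know is Talagrand's work [22] on moments of the Sherrington–Kirkpatrick partition function, where replica symmetry breaking does occur.

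Several tools are borrowed. Proposition 2.1 is the interpolation of Franz and Leone [11] and of Panchenko and Talagrand [19], run under the tilt. Proposition 2.2 uses the scheme of [4] and a perturbation in the spirit of Ghirlanda and Guerra [12]. Property CF3 resembles Panchenko's invariance equations [18], and the unit clauses are related to the pinning in [9]. Contracting a divergence along a tree is familiar from the reconstruction problem [10], and [1] uses the Bhattacharyya coefficient for this purpose. The new steps are Proposition 2.3 and the observation that CF2 suffices to run such a contraction. The argument is specific to clauses of length two, for which the tree recursion (8.1) is a pure product.

We do not treat $\theta<0$, which would describe the lower tail, or $\theta>1$. We also do not prove that the minimiser in Theorem 1.1 is unique.

**Organisation.** Section 4 collects preliminaries. Sections 5–8 prove Propositions 2.1–2.4 and Corollary 2.5, and Section 9 deduces Theorem 1.1. Propositions 2.6 and 2.7 are proved in Sections 10 and 11. Section 12 completes the proofs of Theorem 1.2 and Corollary 1.3.

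## 4. Preliminaries and notation

### 4.1. Poisson ensembles

A *factor* is a function $\{\pm1\}^n\to[0,1]$, such as the indicator of a clause. An *ensemble* is a Poisson collection of factors with finite intensity measure. Its partition function $Z$ is the sum over $\sigma\in\{\pm1\}^n$ of the product of the factors. We write $\langle\cdot\rangle$ for the associated Gibbs average, with $Z\langle X\rangle=0$ if $Z=0$. The tilted expectation is $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[Z^\theta\,\cdot\,]/\mathbb E[Z^\theta]$.

**Fact 4.1.** *Suppose that the intensity measures of two ensembles differ by at most $\delta$ in total variation norm. Then for any $X\ge0$ their values of $\mathbb E[(Z\langle X\rangle)^\theta]$ are within a factor $\mathrm e^\delta$ of each other.*

*Proof.* Both ensembles arise from the one with the minimum of the two intensities by adding factors. Adding factors cannot increase $Z\langle X\rangle$, and with probability at least $\mathrm e^{-\delta}$ none is added. ∎

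For $K\sim\mathrm{Po}(s)$ and bounded $f$ we will use
$$\partial_s\mathbb E[f(K)]=\mathbb E[f(K+1)-f(K)],\qquad\mathbb E[Kf(K)]=s\,\mathbb E[f(K+1)].\tag{4.1}$$
Property CF1 implies that $N$ is continuous, monotone and subadditive on each $\mathcal X_k$. It also gives $N(cX)=c^\theta N(X)$ and $|N(X)-N(Y)|\le N(|X-Y|)$.

### 4.2. Convex limits

**Fact 4.2.** *Let $Q_n$ be measures on $\mathbb R$ such that $n^{-1}\log\int\mathrm e^{yz}Q_n(\mathrm dz)$ tends to a finite limit $g(y)$ on an open interval. Suppose that at every point, $g$ is touched from above by a differentiable function. Then $g$ is convex and continuously differentiable. Under the probability measure proportional to $\mathrm e^{yz}Q_n(\mathrm dz)$, the variable $z/n$ tends to $g'(y)$ in probability and in mean.*

*Proof.* As a limit of convex functions, $g$ is convex, so its left derivative is at most its right derivative. Touching from above gives the reverse inequality. A differentiable convex function is continuously differentiable. The last assertion follows from the Chernoff bound. ∎

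### 4.3. Galton–Watson formulas

Let $0<d<2$. In the random tree formula $\mathbf T$, the root variable $o$ has $\mathrm{Po}(d/4)$ clauses of each of the four sign patterns. The second variable of each clause is the root of an independent copy of $\mathbf T$.

For $t\in[0,1]$, the pair $(\mathbf T_1,\mathbf T_2)$ from [6] couples two copies of $\mathbf T$. The root has $\mathrm{Po}(td/4)$ shared clauses of each pattern, each leading to an independent copy of the pair. In each tree separately, it also has $\mathrm{Po}((1-t)d/4)$ private clauses of each pattern, leading to independent copies of $\mathbf T$.

We use the following known results.

**Fact 4.3.** *Let $0<d<2$.*

1. *The measure $\pi_d$ is the only $\pi\in\mathcal P$ with $\int\log^2x\,\pi(\mathrm dx)<\infty$ for which $V_+/V$ has law $\pi$ at $\lambda=d$.*
2. *The root marginal of $\mathbf T$ truncated at depth $\ell$ converges in $L^1$ to a limit $\mu(\mathbf T)$ with law $\pi_d$. It satisfies $\mu(\mathbf T)=V_+(\mathbf T)/V(\mathbf T)$, where $V=V_++V_-$. Here $V_\pm(\mathbf T)$ is the product, over the root clauses not satisfied by $\sigma_o=\pm1$, of the limiting marginal of the other literal in its own subtree.*
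3. *Join the roots of two trees $T,T'$ by a clause with signs $r,r'$. Let $C_{r,r'}(T,T')$ be the probability that this clause is satisfied when the roots are independently true with probabilities $\mu(T),\mu(T')$. For two independent copies of the pair,*
$$b_d(t)=\frac14\sum_{r,r'=\pm1}\mathbb E\bigl[\log C_{r,r'}(\mathbf T_1,\mathbf T_1')\,\log C_{r,r'}(\mathbf T_2,\mathbf T_2')\bigr].$$

Part 1 is [3, Proposition 2.1] combined with the uniqueness in [6, Theorem 1.1] at $t=1$. Part 2 follows from Gibbs uniqueness [3, Proposition 2.2], because a deeper truncation amounts to a mixture of boundary conditions at depth $\ell$. Part 3 is the definition of $b_d(t)$, rewritten by means of [6, Propositions 2.7 and 2.8].

## 5. Proof of Proposition 2.1

For $u\in[0,1]$ let $Z_u$ be the partition function of the ensemble with

- $\mathrm{Po}(u\lambda n/2)$ clauses, each made of two independent uniform literals, and
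- $\mathrm{Po}((1-u)\lambda n)$ factors $1-\mu\,\mathbf 1\{l\text{ is false}\}$, each with its own uniform literal $l$ and independent $\mu\sim\pi$.

At $u=1$ the intensity differs from that of $\Phi^\lambda$ by total mass $\lambda/2$. So Fact 4.1 gives $n^{-1}\log\mathbb E[Z_1^\theta]=F_n(\lambda)+O(1/n)$. At $u=0$ the variables decouple, and the symmetry of $\pi$ gives $\mathbb E[Z_0^\theta]=\mathbb E[V^\theta]^n$.

Write $1-(1-x)^\theta=\sum_{k\ge1}\gamma_kx^k$ on $[0,1]$, where $\gamma_k>0$ and $\sum_k\gamma_k=1$. Let $\beta_k=\mathbb E[\mu^k]$. Let $R_k$ be the fraction of literals that are false under each of $k$ independent Gibbs samples. By (4.1),
$$\frac1n\,\partial_u\log\mathbb E[Z_u^\theta]=\frac\lambda2\sum_{k\ge1}\gamma_k\,\tilde{\mathbb E}\langle2\beta_kR_k-R_k^2\rangle\le\frac\lambda2\sum_{k\ge1}\gamma_k\beta_k^2=\frac\lambda2\bigl(1-\mathbb E[C^\theta]\bigr).$$
Integrating over $u$ proves the proposition. ∎

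## 6. Proof of Proposition 2.2

### 6.1. The perturbation

A *random placement* of $X\in\mathcal X_k$ on $n$ variables is the function $\sigma\mapsto X(r_1\sigma_{i_1},\dots,r_k\sigma_{i_k})$, with independent uniform indices and signs. Fix a list $X_1,X_2,\dots$ of the members of $\mathcal X$ with rational values in $[0,1]$. We require that each occurs infinitely often and that $X_j$ has at most $j$ arguments.

For an integer $J\geq1$ and $s\in[J,2J]^J$, let $\mathbb G(n,p,s)$ be the ensemble on $n$ variables that contains

- each 2-clause $\mathrm{Po}(p)$ times,
- each of the $2n$ unit clauses $\mathrm{Po}(\alpha)$ times, and
- $K_j\sim\mathrm{Po}(s_j)$ random placements of $X_j$, for every $j\le J$.

Let $W(n,p,s)$ be its value of $\mathbb E[Z^\theta]$, and put $p_n=\lambda/(4n)$. Define $N_{n,s}(X)=\tilde{\mathbb E}[\langle X\rangle^\theta]$ in the ensemble $\mathbb G(n,p_{n+1},s)$, where $X$ is placed at random. This functional satisfies CF1. We measure its failure to satisfy CF2 by
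$$D_n(s)=\sum_{i<j\le J}2^{-i-j}\bigl|N_{n,s}(X_i\otimes X_j)-N_{n,s}(X_i)N_{n,s}(X_j)\bigr|.$$

**Lemma 6.1.** *The average of $D_n(s)$ over $s\in[J,2J]^J$ is at most $2/J$.*

*Proof.* Write $N=N_{n,s}$. By (4.1),
$$\tilde{\mathbb E}[K_j]=s_jN(X_j),\qquad\tilde{\mathbb E}[K_iK_j]=s_is_jN(X_i\otimes X_j)+\mathbf 1\{i=j\}s_jN(X_j),$$
and $\partial_{s_j}N(X_j)=N(X_j\otimes X_j)-N(X_j)^2$. Hence the tilted variance of $K_j/s_j$ equals
$$\partial_{s_j}N(X_j)+N(X_j)/s_j.$$
Since $0\le N(X_j)\le1$, its average over $s_j\in[J,2J]$ is at most $2/J$. For $i\ne j$ the difference $N(X_i\otimes X_j)-N(X_i)N(X_j)$ is the tilted covariance of $K_i/s_i$ and $K_j/s_j$. The lemma follows from Cauchy–Schwarz. ∎

### 6.2. Adding variables

Put $\Delta_n(s)=\log W(n+1,p_{n+1},s)-\log W(n,p_n,s)$.

**Lemma 6.2.** *Fix $X\in\mathcal X_k$, and let $M\sim\mathrm{Po}(\lambda/2)$. As $J\to\infty$, uniformly in $n\ge J^4$ and $s$,*
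$$\mathbb E[N_{n,s}(X^\star)]=\mathbb E[N_{n,s}(X\otimes\psi^1\otimes\cdots\otimes\psi^k)]+o(1),\tag{6.1}$$
$$\Delta_n(s)=\log\mathbb E[N_{n,s}(\psi)]-\log\mathbb E[N_{n,s}(\mathrm{OR}^{\otimes M})]+o(1).\tag{6.2}$$

*Proof.* Let $W=W(n,p_{n+1},s)$. Start from $\mathbb G(n,p_{n+1},s)$ and add $k$ new variables. Give each new literal $\mathrm{Po}(\alpha)$ unit clauses and $\mathrm{Po}(\lambda/2)$ clauses with uniform old literals. This attaches the new variables through $k$ independent, randomly placed stars.

The resulting intensity differs from that of $\mathbb G(n+k,p_{n+1},s)$ by $O(1/n)$ in the clauses and by $O(J^3/n)$ in the perturbation. So Fact 4.1 applies with $\delta=o(1)$. In $\mathbb G(n+k,p_{n+1},s)$ the quantity $\mathbb E[(Z\langle X\rangle)^\theta]/W$ therefore equals

- $\mathrm e^{o(1)}\mathbb E[N_{n,s}(X^\star)]$ if $X$ is evaluated at the new variables, and
- $\mathrm e^{o(1)}\mathbb E[N_{n,s}(X\otimes\psi^1\otimes\cdots\otimes\psi^k)]$ if $X$ is placed at random on the old variables.

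The quantity is $O(1)$ for any placement. The ensemble is invariant under permuting and negating variables, and a random placement has distinct indices with probability $1-o(1)$. This proves (6.1).

The case $k=1$, $X\equiv1$ gives $W(n+1,p_{n+1},s)=\mathrm e^{o(1)}W\,\mathbb E[N_{n,s}(\psi)]$. Moreover, $\mathbb G(n,p_n,s)$ arises from $\mathbb G(n,p_{n+1},s)$ by adding a Poisson number of uniform clauses, with mean $4\binom n2(p_n-p_{n+1})=\lambda/2+o(1)$. So Fact 4.1 gives $W(n,p_n,s)=\mathrm e^{o(1)}W\,\mathbb E[N_{n,s}(\mathrm{OR}^{\otimes M})]$, and (6.2) follows. ∎

*Proof of Proposition 2.2.* Let $\underline F=\liminf_nF_n(\lambda)\in[-\lambda/2,\log2]$. Extra factors cannot increase $Z$, so $\log W(n,p_n,s)\le nF_n(\lambda)$. For fixed $J$, telescoping shows that the average of $\Delta_n(s)$ over $s$ has limit inferior at most $\underline F$. By Lemma 6.1 we can therefore choose $n\ge J^4$ and $s$, depending on $J$, such that
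$$\Delta_n(s)+\sqrt J\,D_n(s)\le\underline F+3/\sqrt J.\tag{6.3}$$
By (6.2) we have $\Delta_n(s)\ge-\lambda-2\alpha+o(1)$. Thus $D_n(s)\to0$ as $J\to\infty$.

Pass to a subsequence along which the laws of all the measures $\nu_k$ representing $N_{n,s}$ converge weakly. Then $N_{n,s}$ converges pointwise to a functional $N$ that satisfies CF1. Since $D_n(s)\to0$, property CF2 holds for the listed functions. It extends to all of $\mathcal X$ by continuity and homogeneity. Bounded convergence, (6.1) and CF2 give CF3.

Finally, CF2 implies $\mathbb E[N(\mathrm{OR}^{\otimes M})]=\exp(\frac\lambda2(N(\mathrm{OR})-1))$. The lower bound now follows from (6.2) and (6.3). ∎

## 7. Proof of Proposition 2.3

We may assume that $N(X+Y)>0$, as otherwise all terms vanish. By scaling, we may assume that $N(X+Y)=1$. Reweight the law of $\nu_k$ by $(\int(X+Y)\,\mathrm d\nu_k)^\theta$. In this section, $\mathbb E$ refers to this reweighted law, and $\langle\cdot\rangle$ is the average under the probability measure proportional to $(X+Y)\nu_k$. With $\mu=X/(X+Y)$, every $f\ge0$ satisfies
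$$N\bigl(f(\mu)(X+Y)\bigr)=\mathbb E[\langle f(\mu)\rangle^\theta].\tag{7.1}$$
We abbreviate $\bar x=1-x$.

**Claim 7.1.** *For $0<s\le1/2$ the function $\chi_s(x)=(1-x^s)(1-\bar x^s)$ is concave on $[0,1]$.*

*Proof.* On $(0,1)$,
$$\chi_s''(x)=s(1-s)\bigl[x^{s-2}(1-\bar x^s)+\bar x^{s-2}(1-x^s)\bigr]-2s^2(x\bar x)^{s-1}.$$
The mean value theorem gives $1-\bar x^s\le sx\bar x^{s-1}$ and $1-x^s\le s\bar xx^{s-1}$. Hence $\chi_s''(x)\le-2s^3(x\bar x)^{s-1}<0$. ∎

**Claim 7.2.** *With $a=\langle\mu\rangle$,*
$$1-\langle\sqrt\mu\rangle^\theta-\langle\sqrt{\bar\mu}\rangle^\theta+\langle\sqrt{\mu\bar\mu}\rangle^\theta\le\chi_{\theta/2}(a).\tag{7.2}$$

*Proof.* Both sides vanish if $a\in\{0,1\}$. Otherwise put
$$z_+=\frac{\langle\sqrt\mu\rangle}{\sqrt a},\qquad z_-=\frac{\langle\sqrt{\bar\mu}\rangle}{\sqrt{\bar a}},\qquad z=\frac{\langle\sqrt{\mu\bar\mu}\rangle}{\sqrt{a\bar a}}.$$
All three numbers lie in $[0,1]$. Claim 7.1 gives $\langle\chi_{1/2}(\mu)\rangle\le\chi_{1/2}(a)$, which rearranges to
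$$\frac{1-z_+}{\bar a^{1/2}}+\frac{1-z_-}{a^{1/2}}\le1-z.\tag{7.3}$$
In particular $z_\pm\in[z,1]$. In the same way, (7.2) rearranges to
$$\frac{1-z_+^\theta}{\bar a^{\theta/2}}+\frac{1-z_-^\theta}{a^{\theta/2}}\le1-z^\theta.\tag{7.4}$$
This is trivial if $z=1$. If $z<1$, the convexity of $x\mapsto1-x^\theta$ on $[z,1]$ gives
$$1-z_\pm^\theta\le(1-z_\pm)\frac{1-z^\theta}{1-z}.$$
Since $a^{\theta/2}\ge a^{1/2}$ and $\bar a^{\theta/2}\ge\bar a^{1/2}$, inequality (7.4) follows from (7.3). ∎

*Proof of Proposition 2.3.* Let $\Gamma$ be the left side of (7.2). By (7.1),
$$H(X,Y)-H(X,X+Y)-H(Y,X+Y)=\bigl(1-\sqrt{\mathbb E[a^\theta]}\bigr)\bigl(1-\sqrt{\mathbb E[\bar a^\theta]}\bigr)-\mathbb E[\Gamma].$$
The two claims give $\mathbb E[\Gamma]\le\mathbb E[\chi_{\theta/2}(a)]\le\chi_{\theta/2}(\mathbb E[a])$. Since $\mathbb E[a^\theta]\le\mathbb E[a]^\theta$ and $\mathbb E[\bar a^\theta]\le\mathbb E[\bar a]^\theta$, the product on the right is at least $\chi_{\theta/2}(\mathbb E[a])$. ∎

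We also need to know that a small value of $H$ forces the ratio $\mu$ to be nearly constant.

**Lemma 7.3.** *For every $\varepsilon>0$ there is $K=K(\varepsilon,\theta)$ such that, for all $N$ satisfying CF1, all $k$ and all $X,Y\in\mathcal X_k$,*
$$\min_{0\le c\le1}N\bigl(|X-c(X+Y)|\bigr)\le\varepsilon N(X+Y)+K\,H(X,X+Y).$$

*Proof.* Normalise as in (7.1). The left side becomes $A=\min_c\mathbb E[\langle|\mu-c|\rangle^\theta]\le1$, and $H(X,X+Y)$ becomes
$$A'=\mathbb E[\langle\mu\rangle^\theta]^{1/2}-\mathbb E[\langle\sqrt\mu\rangle^\theta].$$
Both depend only on the law of the random distribution of $\mu$. They are continuous functions on the compact space of laws of random probability measures on $[0,1]$.

If $A'=0$, equality holds throughout
$$\mathbb E[\langle\sqrt\mu\rangle^\theta]\le\mathbb E[\langle\mu\rangle^{\theta/2}]\le\mathbb E[\langle\mu\rangle^\theta]^{1/2}.$$
The first equality makes the distribution of $\mu$ almost surely a point mass. The second makes its location deterministic. Hence $A=0$. By compactness, $A'$ is bounded below by some $1/K>0$ on the set $\{A\ge\varepsilon\}$. ∎

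## 8. Proof of Proposition 2.4

### 8.1. The tree recursion

Fix a cavity functional $N$. We define random pairs $(Y_+^{(\ell)},Y_-^{(\ell)})$ of functions with common arguments, and always write $Y=Y_++Y_-$. Start from $Y^{(0)}_\pm(y)=\mathbf 1\{y=\pm1\}$. Given independent copies $Y_{i,\pm}$ and $Y'_{j,\pm}$ of the pair at level $\ell$, and $d_\pm,u_\pm$ as in a star, set
$$\begin{aligned}Y_+^{(\ell+1)}&=\zeta^{-1/\theta}\,\mathbf 1\{u_+=0\}\bigotimes_{i\le d_+}Y_{i,+}\otimes\bigotimes_{j\le d_-}Y'_j,\\ Y_-^{(\ell+1)}&=\zeta^{-1/\theta}\,\mathbf 1\{u_-=0\}\bigotimes_{i\le d_+}Y_i\otimes\bigotimes_{j\le d_-}Y'_{j,+}.\end{aligned}\tag{8.1}$$
Up to scaling, $Y_\pm^{(\ell)}$ counts the solutions of a tree formula of depth $\ell$ with root value $\pm1$, as a function of the boundary values.

For $X\in\mathcal X_k$ and $k$ independent copies of the pair at any level $\ell$,
$$N(X)=\mathbb E\Bigl[N\Bigl(\sum_\sigma X(\sigma)\,Y_{1,\sigma_1}\otimes\cdots\otimes Y_{k,\sigma_k}\Bigr)\Bigr].\tag{8.2}$$
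This is trivial for $\ell=0$. For the induction step, apply CF3 and then the level-$\ell$ identity to $X^\star$. In particular,
$$\mathbb E[N(Y^{(\ell)})]=1,\qquad\mathbb E[N(Y^{(\ell)}_+)]=\omega:=N(Y_+^{(0)})\ge\tfrac12.$$
The last bound follows from $x^\theta\ge x$ and sign invariance. Inserting these values into (8.1) and using CF2, we get
$$\omega=\zeta^{-1}\exp\bigl(-\alpha+\tfrac\lambda2(\omega-1)\bigr).\tag{8.3}$$

Exchanging $Y_+^{(\ell)}$ and $Y_-^{(\ell)}$ preserves the law of the pair, up to a permutation or sign change of the arguments. By CF1 we may therefore exchange them in all expectations below.

### 8.2. Frozen variables

Let $v_\ell=\mathbb E[N(Y_+^{(\ell)})\mathbf 1\{N(Y_-^{(\ell)})>0\}]$.

**Lemma 8.1.** *The sequence $v_\ell$ converges, and $\frac\lambda2\lim_\ell v_\ell<1$.*

*Proof.* If $N(Y_-)=0$, then $N(Y)=N(Y_+)$. By symmetry, therefore,
$$q_\ell:=\omega-v_\ell=\mathbb E\bigl[N(Y^{(\ell)})\mathbf 1\{N(Y_+^{(\ell)})=0\}\bigr].$$
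By (8.1) and CF2, the random variable defining $v_{\ell+1}$ equals
$$\zeta^{-1}\mathbf 1\{u_+=u_-=0\}\prod_{i\le d_+}N(Y_{i,+})\prod_{j\le d_-}N(Y'_j)\mathbf 1\{N(Y'_{j,+})>0\}.$$
Taking expectations and using (8.3) gives $v_{\ell+1}=\omega\exp(-\alpha-\lambda q_\ell/2)$. Thus
$$q_0=0,\qquad q_{\ell+1}=g(q_\ell),\qquad\text{where }g(x)=\omega\bigl(1-\mathrm e^{-\alpha-\lambda x/2}\bigr).$$
The function $g$ is bounded, increasing and concave, and $g(0)>0$ because $\alpha>0$. So $q_\ell$ increases to a fixed point $q>0$, and
$$\frac\lambda2\lim_\ell v_\ell=g'(q)\le\frac{g(q)-g(0)}q<1.\qquad∎$$

### 8.3. Contraction

**Lemma 8.2.** *The numbers $\delta_\ell=\mathbb E[H(Y_+^{(\ell)},Y^{(\ell)})]$ tend to zero.*

*Proof.* Write $\delta_\ell=a_\ell-a'_\ell$, where
$$a_\ell=\mathbb E\sqrt{N(Y_+^{(\ell)})N(Y^{(\ell)})}\le1,\qquad a'_\ell=\mathbb E\,N\Bigl(\sqrt{Y_+^{(\ell)}Y^{(\ell)}}\Bigr).$$
By (8.1) and CF2,
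$$\begin{aligned}A_{\ell+1}:=\mathbb E\sqrt{N(Y_+^{(\ell+1)})N(Y_-^{(\ell+1)})}&=\zeta^{-1}\mathrm e^{-2\alpha+\lambda(a_\ell-1)},\\ \mathbb E\,N\Bigl(\sqrt{Y_+^{(\ell+1)}Y_-^{(\ell+1)}}\Bigr)&=\zeta^{-1}\mathrm e^{-2\alpha+\lambda(a'_\ell-1)}.\end{aligned}$$
The inequality $\sqrt{xy}\le\frac12(x+y)\mathbf 1\{xy>0\}$ and symmetry give $A_{\ell+1}\le v_{\ell+1}$. So Proposition 2.3 yields
$$2\delta_{\ell+1}\le\mathbb E\bigl[H(Y_+^{(\ell+1)},Y_-^{(\ell+1)})\bigr]=A_{\ell+1}\bigl(1-\mathrm e^{-\lambda\delta_\ell}\bigr)\le\lambda v_{\ell+1}\delta_\ell.$$
The assertion follows from Lemma 8.1. ∎

*Proof of Proposition 2.4.* For each of the countably many outcomes of the pair at level $\ell$, choose $c\in[0,1]$ to minimise $N(|Y_+-cY|)$. Lemmas 7.3 and 8.2 show that
$$\varepsilon_\ell:=\mathbb E\bigl[N(|Y_+^{(\ell)}-cY^{(\ell)}|)\bigr]\to0.$$
Write $c(1)=c$ and $c(-1)=1-c$, and note that $|Y_--c(-1)Y|=|Y_+-cY|$. Replacing one factor at a time, we obtain for every $\sigma$
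$$\Bigl|\bigotimes_iY_{i,\sigma_i}-\bigotimes_ic_i(\sigma_i)Y_i\Bigr|\le\sum_iY_1\otimes\cdots\otimes|Y_{i,+}-c_iY_i|\otimes\cdots\otimes Y_k.$$
Hence (8.2), subadditivity and CF2 give
$$\Bigl|N(X)-\mathbb E\Bigl[\prod_iN(Y_i)\Bigl(\sum_\sigma X(\sigma)\prod_ic_i(\sigma_i)\Bigr)^\theta\Bigr]\Bigr|\le k\Bigl(\sum_\sigma X(\sigma)\Bigr)^\theta\varepsilon_\ell.$$
The expectation on the left is the right side of (2.1) for the probability measure $\pi^{(\ell)}=\mathbb E[N(Y^{(\ell)})\mathbf 1\{c\in\cdot\,\}]$. So any weak limit point $\pi$ of these measures satisfies (2.1). Since $N$ is invariant under a sign change of each argument, we may replace $\pi$ by its symmetrisation. ∎

*Proof of Corollary 2.5.* For $\alpha>0$ let $\pi_\alpha$ represent the functional from Proposition 2.2. Put $V^\alpha_\pm=\mathbf 1\{u_\pm=0\}V_\pm$. By (2.1) we have $\zeta=\mathbb E[(V^\alpha_++V^\alpha_-)^\theta]$ and $N(\mathrm{OR})=\mathbb E[C^\theta]$ at $(\lambda,\pi_\alpha)$. Property CF3 with $k=1$ gives
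$$\zeta\,\mathbb E[(1-z\mu_1)^\theta]=\mathbb E\bigl[((1-z)V^\alpha_++V^\alpha_-)^\theta\bigr]\qquad(0\le z\le1).$$
Let $\alpha\to0$ along a sequence for which $\pi_\alpha\to\pi$ weakly. Proposition 2.2 then gives $\liminf_nF_n(\lambda)\ge\mathcal F_\theta(\lambda,\pi)$. Together with Proposition 2.1, this proves convergence and shows that $\pi$ is a minimiser.

In the limit, the displayed identity becomes
$$\mathbb E[V^\theta]\,\mathbb E[(1-z\mu_1)^\theta]=\mathbb E[V^\theta(1-zV_+/V)^\theta].$$
No Taylor coefficient of $(1-x)^\theta$ vanishes. So the two measures on $[0,1]$ in (1.4) have the same moments, and hence coincide. ∎

## 9. Proof of Theorem 1.1

For $\theta=1$ we have $\mathbb E[V]=2\mathrm e^{-\lambda/4}$ and $\mathbb E[C]=3/4$ for every $\pi\in\mathcal P$. The minimum is attained at $\lambda=4d/3$ and equals (1.1).

Let $\theta<1$ and $w_M=\mathbb E[Z(\Phi_{n,M})^\theta]$. A random clause retains three quarters of the solutions on average, and $x^\theta\ge x$ on $[0,1]$. Thus
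$$3/4\le w_{M+1}/w_M\le1.\tag{9.1}$$
Further,
$$\mathrm e^{nF_n(\lambda)}=\sum_M\mathbb P[\mathrm{Po}(\lambda(n-1)/2)=M]\,w_M.\tag{9.2}$$
For $M\sim dn/2$ the Poisson probability is $\exp(-nh_d(\lambda)+o(n))$. Keeping only the term $M=m$, we obtain
$$\limsup_nn^{-1}\log w_m\le F(\lambda)+h_d(\lambda)\qquad\text{for all }\lambda>0.\tag{9.3}$$

By Corollary 2.5, $n^{-1}\log\sum_M\mathrm e^{yM}w_M((n-1)/2)^M/M!$ converges to
$$G(y)=F(\mathrm e^y)+\mathrm e^y/2.$$
At each point, $G$ is touched from above by the smooth function $y\mapsto\mathcal F_\theta(\mathrm e^y,\pi)+\mathrm e^y/2$, where $\pi$ is a minimiser at that point. So Fact 4.2 applies. If $M$ is drawn with probability proportional to the terms of (9.2), then $M/n\to G'(\log\lambda)$ in probability and in mean.

By (4.1) and (9.1) we have $3\lambda/8\le G'(\log\lambda)\le\lambda/2$. Since $G'$ is continuous, some $\lambda\in[d,4d/3]$ satisfies $G'(\log\lambda)=d/2$. For this $\lambda$, at least half of the sum (9.2) comes from terms with $M=m+o(n)$. By (9.1) these terms have $w_M=w_m\mathrm e^{o(n)}$. Hence
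$$\liminf_nn^{-1}\log w_m\ge F(\lambda)+h_d(\lambda).$$
The theorem follows from this bound, (9.3) and Corollary 2.5. ∎

## 10. Proof of Proposition 2.6

Fix $0<d<2$. Let $(\lambda_\theta,\pi_\theta)$ be a minimiser from Theorem 1.1 that satisfies (1.4).

**Lemma 10.1.** *As $\theta\downarrow0$ we have $\lambda_\theta\to d$ and $\pi_\theta\to\pi_d$, and $\int|\log x|^3\,\pi_\theta(\mathrm dx)$ remains bounded.*

*Proof.* For $\lambda<2$ the formula $\Phi^\lambda$ is satisfiable with high probability, so $0\le F(\lambda)\le\theta\log2$. The function $F+h_d$ is convex in $\log\lambda$, because $G$ is convex. Its value at $d$ is at most $\theta\log2$. For small fixed $\varepsilon$, its values at $d\pm\varepsilon$ are at least $h_d(d\pm\varepsilon)>0$. Therefore $\lambda_\theta\to d$.

Put $\xi_i=-\log\mu_i\in[0,\infty]$, where $\mu_i\sim\pi_\theta$. For $y\ge\log2$, the event $V_+/V<\mathrm e^{-y}$ implies $V\le2V_-$ and $V_+<2\mathrm e^{-y}$. Also $\mathbb E[V^\theta]\ge\mathbb E[V_-^\theta]$, and $V_+,V_-$ are independent. So (1.4) gives
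$$\mathbb P[\xi_1>y]\le2^\theta\,\mathbb P\Bigl[\log2+\sum_{i\le d_+}\xi_i>y\Bigr]\qquad(y\ge\log2).$$
Consequently, for $K>0$ and $r=1,2,3$,
$$\mathbb E[(\xi_1\wedge K)^r]\le1+2^\theta\,\mathbb E\Bigl[\Bigl(\log2+\sum_{i\le d_+}(\xi_i\wedge K)\Bigr)^r\Bigr].$$
The last expectation equals $\frac{\lambda_\theta}2\mathbb E[(\xi_1\wedge K)^r]$ plus a polynomial in $\lambda_\theta$ and the lower moments of $\xi_1\wedge K$. Since $2^\theta\lambda_\theta/2\to d/2<1$, induction on $r$ bounds the three moments uniformly in $K$ and small $\theta$. Letting $K\to\infty$ proves the moment bound.

Any limit point of $\pi_\theta$ obeys the same bound. The bound also implies that $V^\theta\to1$ in probability, so the limit point solves (1.4) with $\theta=0$ and $\lambda=d$. By Fact 4.3 it equals $\pi_d$. ∎

*Proof of Proposition 2.6.* Choose $K_0$ such that the compact set
$$\mathcal M=\Bigl\{\pi\in\mathcal P:\int|\log x|^3\,\pi(\mathrm dx)\le K_0\Bigr\}$$
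contains $\pi_d$ and all $\pi_\theta$ with small $\theta$. We have
$$\log V_+\le\log V\le\log2,\qquad\log(1-\mu_1)\le\log C\le0.$$
So both logarithms have bounded third absolute moments for $\lambda\le2$ and $\pi\in\mathcal M$. Taylor's formula gives, uniformly on this set,
$$\mathcal F_\theta(\lambda,\pi)=\theta B(\lambda,\pi)+\tfrac12\theta^2Q(\lambda,\pi)+O(\theta^3),$$
where
$$B=\mathbb E[\log V]-\tfrac\lambda2\mathbb E[\log C],\qquad Q=\operatorname{Var}(\log V)-\tfrac\lambda2\mathbb E[\log^2C].$$
By (4.1) and symmetry, with an independent $\mu_0\sim\pi$,
$$\partial_\lambda B=\mathbb E[\log(1-\mu_0V_+/V)]-\tfrac12\mathbb E[\log C].$$
Uniform integrability shows that $Q$ and $\partial_\lambda B$ are continuous on $(0,2]\times\mathcal M$. At $(d,\pi_d)$ the ratio $V_+/V$ has law $\pi_d$. Hence $\partial_\lambda B(d,\pi_d)=\kappa/2$, where $\kappa$ is the value of $\mathbb E[\log C]$ at $\pi_d$.

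Now suppose that $(\lambda,\pi)\to(d,\pi_d)$ as $\theta\downarrow0$, with $\pi\in\mathcal M$, and write $\delta=\lambda-d$. Since $h_d(\lambda)=\delta^2/(4d)+o(\delta^2)$, completing the square gives
$$\mathcal F_\theta(\lambda,\pi)+h_d(\lambda)=\theta B(d,\pi)+\frac{(\delta+d\kappa\theta)^2}{4d}+\frac d4\Sigma(d)\theta^2+o(\theta^2+\delta^2).\tag{10.1}$$
We have $B(d,\pi_d)=\phi(d)$. So the choice $\pi=\pi_d$, $\delta=-d\kappa\theta$ proves the upper bound.

For the lower bound, (1.2) implies $\theta\phi(d)\le\Lambda_d(\theta)\le\mathcal F_\theta(d,\pi)$ for every $\pi\in\mathcal M$. Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $B(d,\pi)\ge\phi(d)$ on $\mathcal M$. By Lemma 10.1 we may apply (10.1) to $(\lambda_\theta,\pi_\theta)$. The square absorbs the error $o(\delta^2)$ up to $o(\theta^2)$, and the lower bound follows. ∎

## 11. Proof of Proposition 2.7

### 11.1. An orthogonal expansion

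Let $\tau$ be a finite rooted tree formula with $|\tau|$ clauses. Let $\operatorname{aut}(\tau)$ count its automorphisms that preserve the root and the signs. Obtain $\tau^+$ by attaching an independent copy $\mathbf T_x$ of $\mathbf T$ at every variable $x$. For a set $S$ of clauses of $\tau$, let $S_o$ be the component of the root. For $f\in L^2(\mathbf T)$ put
$$\hat f(\tau)=\sum_{S\subseteq\tau}(-1)^{|\tau|-|S|}\,\mathbb E[f(S_o^+)].$$
By repeated use of (4.1), the law of $\tau^+$ has a density with respect to that of $\mathbf T$, proportional to the number of rooted embeddings of $\tau$. This density is square integrable, so $f\mapsto\hat f(\tau)$ is continuous on $L^2$. For functions of several trees we apply the transform in each argument.

**Lemma 11.1.** *For $f,g\in L^2(\mathbf T)$ and $0\le t\le1$,*
$$\mathbb E[f(\mathbf T_1)g(\mathbf T_2)]=\sum_\tau\frac{(td/4)^{|\tau|}}{\operatorname{aut}(\tau)}\hat f(\tau)\hat g(\tau),$$
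*where $\tau$ ranges over isomorphism classes. The same holds for functions of several independent pairs, with the product of the weights.*

*Proof.* At $t=1$ the identity says that the transform is an isometry, which bounds the right side for all $t\le1$. So the identities extend from any linear space of functions to its $L^2$-closure. In particular, the version with several arguments follows from the version with one, via product functions. It also suffices to treat $f,g$ that depend on the first $\ell$ generations only. We use induction on $\ell$, the case $\ell=0$ being trivial.

We use the Fock space identity [15, Theorem 1.1]. For square integrable functions of a Poisson process with intensity $\rho$, it states that
$$\mathbb E[fg]=\sum_{k\ge0}\frac1{k!}\int\mathbb E[D^kf]\,\mathbb E[D^kg]\,\mathrm d\rho^{k},$$
where $D^k$ is the iterated difference under adding $k$ points. Apply it to the process of root clauses of $(\mathbf T_1,\mathbf T_2)$, marked with their subtrees. A private clause affects only one of $f,g$, so only shared clauses contribute. Thus
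$$\mathbb E[f(\mathbf T_1)g(\mathbf T_2)]=\sum_{k\ge0}\frac{(td/4)^k}{k!}\sum_{\text{signs}}\mathbb E\bigl[f_k(\mathbf T_1^1,\dots,\mathbf T_1^k)\,g_k(\mathbf T_2^1,\dots,\mathbf T_2^k)\bigr].$$
The inner sum runs over the $4^k$ sign patterns of $k$ root clauses. Here
$$f_k(T^1,\dots,T^k)=\sum_{I\subseteq[k]}(-1)^{k-|I|}\,\mathbb E[f(\mathbf T\text{ with the branches }T^i,\ i\in I,\text{ added})],$$
and $g_k$ is defined likewise.

These functions depend on $\ell-1$ generations, and they are square integrable by the same identity at $t=1$. So the induction hypothesis applies to them. By definition $\hat f_k(\tau^1,\dots,\tau^k)=\hat f(\tau)$, where $\tau$ has the given root clauses and the branches $\tau^i$. Each such $\tau$ arises from $k!\prod_i\operatorname{aut}(\tau^i)/\operatorname{aut}(\tau)$ ordered choices of signs and branches. This completes the induction. ∎

### 11.2. Rooting at a variable or at a clause

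Let $S$ be a finite forest formula, and give its variables independent values $\mu_x\sim\pi_d$. Let $P_S$ be the probability that $S$ is satisfied when each $x$ is independently true with probability $\mu_x$. Put
$$L(S)=\mathbb E[\log P_S],\qquad\tilde L(\tau)=\sum_{S\subseteq\tau}(-1)^{|\tau|-|S|}L(S).$$
Forests are satisfiable, so $P_S\ge\prod_x\min\{\mu_x,1-\mu_x\}$ and $L(S)$ is finite. The function $L$ is additive over components, and $\tilde L(\tau)$ does not depend on a root. Define
$$c_k=(d/4)^k\sum_{|\tau|=k}\frac{\tilde L(\tau)^2}{\operatorname{Aut}(\tau)}.$$
This sum runs over unrooted tree formulas up to isomorphism, and $\operatorname{Aut}(\tau)$ counts sign-preserving automorphisms.

*Proof of Proposition 2.7.* First take $f=\log V(\mathbf T)$, which is square integrable by Fact 4.3. Let $\mu_x=\mu(\mathbf T_x)$. By induction from the leaves, the recursion in Fact 4.3 shows that $\mu(\tau^+)$ is the conditional probability that the root is true, given that $\tau$ is satisfied. Consequently,
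$$V(\tau^+)=V(\mathbf T_o)\,P_\tau/P_{\tau-o},$$
where $\tau-o$ is obtained by deleting the root clauses. By additivity,
$$\mathbb E[f(S_o^+)]=\mathbb E[\log V]+L(S)-L(S-o).$$
The first and last terms do not depend on which root clauses belong to $S$. So they cancel in the alternating sum, and $\hat f(\tau)=\tilde L(\tau)$ whenever $|\tau|\ge1$.

An unrooted tree with $k$ clauses has $k+1$ variables. By the orbit–stabiliser theorem, the weights $1/\operatorname{aut}$ of its rooted versions sum to $(k+1)/\operatorname{Aut}$. Lemma 11.1 at $t=1$ therefore gives $\operatorname{Var}(\log V)=\sum_{k\ge1}(k+1)c_k$.

Next take $f=\log C_{r,r'}$, which is also square integrable. Let $\tau$ be obtained by joining the roots of $\tau^1,\tau^2$ with a clause $a$ of signs $r,r'$. For $S\subseteq\tau^1$ and $S'\subseteq\tau^2$,
$$\mathbb E[f(S_o^+,(S'_o)^+)]=L(S\cup S'\cup\{a\})-L(S\cup S').$$
Hence $\hat f(\tau^1,\tau^2)=\tilde L(\tau)$. The data $(r,r',\tau^1,\tau^2)$ describe a tree with one marked and oriented clause. For an unrooted tree with $k$ clauses, their weights $1/(\operatorname{aut}(\tau^1)\operatorname{aut}(\tau^2))$ sum to $2k/\operatorname{Aut}$. So Fact 4.3 and Lemma 11.1 give
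$$b_d(t)=\frac14\sum_{k\ge1}2k\,(td/4)^{k-1}\sum_{|\tau|=k}\frac{\tilde L(\tau)^2}{\operatorname{Aut}(\tau)}=\frac2d\sum_{k\ge1}kc_kt^{k-1}.\qquad∎$$

## 12. Proof of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* By Proposition 2.7,
$$\int_0^1b_d(t)\,\mathrm dt=\frac2d\sum_{k\ge1}c_k=\frac2d\operatorname{Var}(\log V)-b_d(1).$$
The trees $\mathbf T_1,\mathbf T_2$ coincide at $t=1$ and are independent at $t=0$. Since $\pi_d$ is symmetric, this gives $b_d(1)=\mathbb E[\log^2C]$ and $b_d(0)=\mathbb E[\log C]^2$. Substituting into (1.3) proves (1.5). Proposition 2.6 then yields (1.6). ∎

*Proof of Corollary 1.3.* The function $\theta\mapsto\mathcal F_\theta(\lambda,\pi)$ is differentiable for $\theta>0$. So by Theorem 1.1, Fact 4.2 applies to the law of $\log Z(\Phi)$ restricted to $\{Z(\Phi)>0\}$. It shows that $\Lambda_d$ is convex and continuously differentiable on $(0,1)$.

Markov's inequality gives the upper bound on the tail. For the lower bound, take $x<x'<\Lambda_d'(1-)$ and choose $\theta$ with $\Lambda_d'(\theta)=x'$. By Fact 4.2, $n^{-1}\log Z(\Phi)\to x'$ in probability under the tilt. Hence
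$$\mathbb P[Z(\Phi)\ge\mathrm e^{nx}]\ge\exp\bigl(n(\Lambda_d(\theta)-\theta x')+o(n)\bigr)=\exp(-nI_d(x')+o(n)).$$
Since $I_d$ is $1$-Lipschitz, we may let $x'\downarrow x$.

Finally, let $d<2$. Convexity and (1.6) give $\Lambda_d'(0+)=\phi(d)$. As $\eta(d)>0$, they also give the stated asymptotics of $I_d$. The function $\Lambda_d$ is Lipschitz on $(0,1]$, because $1\le Z\le2^n$ whenever $Z>0$. So the value (1.1) equals $\Lambda_d(1)=\int_0^1\Lambda_d'(\theta)\,\mathrm d\theta$. By (1.6) the non-decreasing function $\Lambda_d'$ is not constant. Its integral therefore lies strictly between $\Lambda_d'(0+)$ and $\Lambda_d'(1-)$. ∎

## References

1. E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy: Stochastic block model entropy and broadcasting on trees with survey. Proc. 34th COLT (2021).
2. E. Abbe, A. Montanari: On the concentration of the number of solutions of random satisfiability formulas. Random Structures and Algorithms **45** (2014).
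3. D. Achlioptas, A. Coja-Oghlan, M. Hahn-Klimroth, J. Lee, N. Müller, M. Penschuck, G. Zhou: The number of satisfying assignments of random 2-SAT formulas. Random Structures and Algorithms **58** (2021). Statements are numbered as in arXiv:2002.03690.
4. M. Aizenman, R. Sims, S. Starr: Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. Physical Review B **68** (2003).
5. B. Bollobás, C. Borgs, J. Chayes, J. H. Kim, D. Wilson: The scaling window of the 2-SAT transition. Random Structures and Algorithms **18** (2001).
6. A. Chatterjee, A. Coja-Oghlan, N. Müller, C. Riddlesden, M. Rolvien, P. Zakharov, H. Zhu: The number of random 2-SAT solutions is asymptotically log-normal. arXiv:2405.03302.
7. V. Chvátal, B. Reed: Mick gets some (the odds are on his side). Proc. 33rd FOCS (1992).
8. A. Coja-Oghlan, D. Kaaser, M. Rolvien, P. Zakharov, K. Zampetakis: Fluctuations of the Ising free energy on Erdős–Rényi graphs. arXiv:2601.08590.
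9. A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová: Information-theoretic thresholds from the cavity method. Advances in Mathematics **333** (2018).
10. W. Evans, C. Kenyon, Y. Peres, L. Schulman: Broadcasting on trees and the Ising model. Annals of Applied Probability **10** (2000).
11. S. Franz, M. Leone: Replica bounds for optimization problems and diluted spin systems. Journal of Statistical Physics **111** (2003).
12. S. Ghirlanda, F. Guerra: General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. Journal of Physics A **31** (1998).
13. A. Goerdt: A threshold for unsatisfiability. Journal of Computer and System Sciences **53** (1996).
14. K. He, Z. Li, K. Yang: Condensation and counting in random $k$-SAT. arXiv:2612.43793.
15. G. Last, M. Penrose: Poisson process Fock space representation, chaos expansion and covariance inequalities. Probability Theory and Related Fields **150** (2011).
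16. R. Monasson, R. Zecchina: Entropy of the $K$-satisfiability problem. Physical Review Letters **76** (1996).
17. OpenAI: The Mézard–Parisi formula for diluted spin glasses. Preprint (2026), github.com/openai/math.
18. D. Panchenko: Spin glass models from the point of view of spin distributions. Annals of Probability **41** (2013).
19. D. Panchenko, M. Talagrand: Bounds for diluted mean-fields spin glass models. Probability Theory and Related Fields **130** (2004).
20. G. Parisi, T. Rizzo: Large deviations of the free-energy in diluted mean-field spin-glass. arXiv:0910.4553.
21. O. Rivoire: The cavity method for large deviations. arXiv:cond-mat/0506164.
22. M. Talagrand: Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. Journal of Statistical Physics **126** (2007).
23. Inside the critical window of random 2-SAT. arXiv:2612.39208.
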